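# Ancestor regression in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that ancestor regression, a least squares test for causal ancestors in linear structural equation models, is asymptotically valid whenever it can be computed. With $n$ observations on $p\le n-2$ variables, the statistic of a non-ancestor approaches Student's law with $n-p-1$ degrees of freedom. This holds uniformly over all graphs and edge weights, and it needs no more moments than the known result for fixed $p$. We also obtain the optimal detection rate $(n-p)^{-1/2}$. With higher moments, the family-wise error rate over all pairs of variables is controlled when $n-p>n^\gamma$, for any $\gamma>0$. No method can go much further: if $p/n$ tends to a limit above one, no valid test of ancestry is consistent, even against a strong fixed effect.

## 1 Introduction

We prove that ancestor regression needs no restriction on the number of variables beyond the one required to compute it.

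> Take a target $Y$ among the $p$ variables of a linear structural equation model, and a nonlinear function $f$. Fit $f(Y)$ by least squares on an intercept and all $p$ variables, including $Y$. Then the textbook $t$-test for the coefficient of $X_k$ has asymptotically exact level for the hypothesis that $X_k$ is not an ancestor of $Y$. This is true for every $p\le n-2$, however dense the graph and however ill-conditioned the covariance matrix.

The method is due to Schultheiss and Bühlmann (2023), who proved a Gaussian limit for one fixed model. Our only changes are the Student quantiles and the intercept, and both are needed. Lower bounds show that the range of dimensions and the detection rate are essentially the best possible.

Error control in causal discovery has since been studied in several settings. Schultheiss et al. (2025) extend ancestor regression to time series of fixed dimension. Wang et al. (2023) construct confidence sets for causal orderings that are valid if $p^2\log^{11/2}(n)/n\to0$. Jahn et al. (2026) control a false discovery rate in Gaussian models under a degree bound and a weak form of faithfulness.

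General regression theory does not cover our range either, because the regression of $f(Y)$ is misspecified and its residual depends on the design. For misspecified least squares, Chang et al. (2023) obtain normal approximations for $p=o(n^{2/3})$, up to logarithms, including for designs with independent components. Cattaneo et al. (2018) allow $p$ proportional to $n$, but require a nearly linear conditional mean. Closest in spirit are works in which the randomness of the design calibrates a test: Zhang et al. (2024) for the $t$-test with $p=o(n^{1/2})$ and errors independent of the design, Xia et al. (2026) for the $F$-test in a linear model, and Li et al. (2026) for Hotelling's statistic with i.i.d. entries and $p<n$.

As for notation, $x\in\mathbb R^{n\times p}$ holds $n$ i.i.d. copies of $X\in\mathbb R^p$ and has columns $x_j$. The standard Gaussian and Student distribution functions are $\Phi$ and $F_\nu$, and $\bar\Phi=1-\Phi$. The dimension, the model and $f$ may all change with $n$. The proofs are in Appendix A.

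## 2 Ancestor regression with many variables

### 2.1 Model and method

We consider
$$
X_l\leftarrow\Psi_l+\sum_{k\in\mathrm{PA}(l)}\theta_{l,k}X_k,\qquad l=1,\dots,p, \tag{1}
$$
on a directed acyclic graph with parent sets $\mathrm{PA}(l)$ and ancestor sets $\mathrm{AN}(l)$. The errors $\Psi_l$ are independent, with mean zero and variances $\sigma_l^2\in(0,\infty)$. Let $\Sigma=E(XX^\top)$. For a target $j$ with $E\{f(X_j)^2\}<\infty$, put
$$
\beta^{f,j}=\Sigma^{-1}E\{Xf(X_j)\},\qquad \mathcal E_j=f(X_j)-E\{f(X_j)\}-X^\top\beta^{f,j}.
$$
We assume throughout that $E(\mathcal E_j^2)>0$, and write $\bar{\mathcal E}_j=\mathcal E_j/E(\mathcal E_j^2)^{1/2}$. Theorem 1 of Schultheiss and Bühlmann (2023) states that $\beta_k^{f,j}=0$ for $k\notin\mathrm{AN}(j)\cup\{j\}$.

Fix $K<\infty$ and a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$. Our conditions are:

- **(A1)** $E(\Psi_l^4)\le K\sigma_l^4$ for all $l$.
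- **(A2)** $E\{\bar{\mathcal E}_j^2\,1(|\bar{\mathcal E}_j|>t)\}\le\omega(t)$ for all $t$.

For a single model, these amount to finite fourth moments of $X$ and a finite second moment of $f(X_j)$, as in the fixed-dimensional theory. The errors may be Gaussian, skewed or discrete.

Let $\hat\beta^{f,j}$ be the slopes from regressing $f(x_j)$ on $\tilde x=(\mathbf 1,x)$, and let RSS be the residual sum of squares. Giving the intercept the index $0$, define
$$
\nu=n-p-1,\qquad \widehat{\mathrm{var}}(\hat\beta_k^{f,j})=(\tilde x^\top\tilde x)^{-1}_{k,k}\frac{\mathrm{RSS}}{\nu},\qquad T_k^j=\frac{\hat\beta_k^{f,j}}{\widehat{\mathrm{var}}(\hat\beta_k^{f,j})^{1/2}}. \tag{2}
$$
We set $T_k^j=0$ if it is undefined. The p-value is $p_k^j=2\{1-F_\nu(|T_k^j|)\}$.

**Theorem 1.** As $n\to\infty$,
$$
\sup\ \sup_{t\in\mathbb R}\big|\mathrm{pr}(T_k^j\le t)-F_{n-p-1}(t)\big|\to0 .
$$
The outer supremum is over all $2\le p\le n-2$, all models (1), targets $j$ and functions $f$ satisfying (A1) and (A2), and all $k\notin\mathrm{AN}(j)\cup\{j\}$.

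There is no condition on sparsity, edge weights, eigenvalues or faithfulness. The limit is standard Gaussian if $n-p\to\infty$, and it is Cauchy if $p=n-2$.

The idea is to express the regression in terms of the errors. The coefficient of $X_k$ then involves only the errors of $k$ and its children. For a non-ancestor, these are independent of the response. We add the errors to the regression one at a time and show that the estimate evolves almost as a martingale. The intercept removes its drift.

To describe the power, define
$$
\xi_k^j=\{E(\mathcal E_j^2)\,(\Sigma^{-1})_{k,k}\}^{1/2},\qquad \tau_k^j=|\beta_k^{f,j}|/\xi_k^j .
$$
Let $q_j\le|\mathrm{AN}(j)|+1$ be the number of errors that enter $X_j$ with a nonzero coefficient.

**Theorem 2.** Assume (A1), $E(\bar{\mathcal E}_j^4)\le K$, $n-p\to\infty$ and $\limsup q_j/n<1$. Then, for any sequence of indices $k$,
$$
\hat\beta_k^{f,j}-\beta_k^{f,j}=O_p\big(\xi_k^j/\sqrt\nu\big),\qquad \widehat{\mathrm{var}}(\hat\beta_k^{f,j})=O_p\{(\xi_k^j)^2/\nu\}.
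$$
In particular, the power at any fixed level tends to one if $\tau_k^j\sqrt{n-p}\to\infty$.

Thus the fixed-dimensional rates persist with $n-p$ in place of $n$. The condition on $q_j$ is automatic if $\limsup p/n<1$. We do not know whether it can be dropped in general.

### 2.2 Adversarial setups

Schultheiss and Bühlmann (2023) characterize the ancestors whose coefficient vanishes for every $f$. That limitation of the method remains. Here we describe obstacles that come from the dimension. The first applies to every test.

Let $P_0$ be a model (1) on $p_0$ variables whose errors have Lebesgue densities, and in which $k\in\mathrm{AN}(j)$. Add $d$ isolated standard Gaussian variables, and call the result $P_d$. This leaves $\tau_k^j$ and $q_j$ unchanged. Let $\mathcal H_d$ consist of the models on $p=p_0+d$ variables in which

- $k\notin\mathrm{AN}(j)$,
- every standardized error is Gaussian or is distributed like a standardized error of $P_0$, and
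- $\mathcal E_j$ has the same law as under $P_0$.

This null class inherits our moment conditions from $P_0$, uniformly in $d$.

**Theorem 3.** Let $d>n$. Every test with level $\alpha$ on $\mathcal H_d$ has power at most
$$
\alpha^{1/2}\Big(\frac{2d}{d-n}\Big)^{1/4}
$$
against $P_d$. If $\alpha\in(0,1)$ is fixed and $d/n\to c\in(1,\infty]$, the limit superior of the power is at most
$$
\Phi\Big[\Phi^{-1}(\alpha)+\big\{-\tfrac12\log(1-1/c)\big\}^{1/2}\Big].
$$

For $p=2n$ and $\alpha=0.05$, the last bound is below $0.15$, however strong the effect of $X_k$ on $X_j$ is. Together with Theorems 1 and 2, this places the threshold for consistent testing of ancestry at $p/n=1$. To pass it, one must restrict the model class, for example by sparsity as in Wang and Drton (2020).

**Weak signals.** Below the threshold, no valid test improves the rate in Theorem 2 uniformly over its alternatives.

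**Proposition 1.** Let $f(t)=t^3$ and consider the models (1) with log-concave errors. There are absolute constants $c,C>0$ such that the following holds for $2\le p\le n-2$ and $0<\tau\le c$. Every level $\alpha$ test of $k\notin\mathrm{AN}(j)$ has power at most $\alpha+C\tau\sqrt{n-p}$ at some model with $q_j=2$ and $\tau_k^j\ge\tau$.

**Hubs and a missing intercept.** The statistic $z_k^j$ of Schultheiss and Bühlmann (2023) is (2) without the column $\mathbf 1$ and with $\nu=n-p$. Since $X$ is centered, omitting this column is harmless in fixed dimension. It can matter when $k$ has many children.

**Proposition 2.** Assume (A1), (A2) and $k\notin\mathrm{AN}(j)\cup\{j\}$.

(a) If $n-p\to\infty$ and $k$ has $o(n)$ children $l$ with $E(\Psi_l^3)\ne0$, then $z_k^j\to\mathcal N(0,1)$ in distribution.

(b) Let $X_j$ be isolated, with a fixed law and a fixed $f$. Let all variables other than $X_j$ and $X_k$ have $X_k$ as their only parent, with weight one. Let the $\Psi_l$, $l\ne j$, share a fixed law with variance one and third moment $\mu_3$. If $p/n\to c\in(0,1)$, then in distribution
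$$
z_k^j\to\mathcal N\big(\mu\mu_3\sqrt{c(1-c)},\,1\big),\qquad \mu=\frac{Ef(X_j)}{[E(\mathcal E_j^2)+\{Ef(X_j)\}^2]^{1/2}}.
$$

Part (a) contains the fixed-dimensional limit, and it covers all graphs when $p=o(n)$.

## 3 Ancestor detection in large networks

To learn the whole ancestral relation, one tests all $p(p-1)$ ordered pairs. A multiplicity correction then uses levels as small as a multiple of $n^{-2}$, about which Theorem 1 says nothing. With more moments, the p-values are accurate at these levels too.

**Theorem 4.** Fix $\gamma\in(0,1)$ and put $s=300/\gamma$. Assume $n-p-1\ge n^\gamma$, $E|\bar{\mathcal E}_j|^{2s}\le K$ and $E|\Psi_l/\sigma_l|^{2s}\le K$ for all $l$. Uniformly over these models and over $k\notin\mathrm{AN}(j)\cup\{j\}$,
$$
\sup_{n^{-3}\le\alpha<1}\big|\mathrm{pr}(p_k^j\le\alpha)/\alpha-1\big|\to0 .
$$

We have not tried to minimize $s$. The moment conditions hold automatically for $f(t)=t^3$ and log-concave errors, whatever the graph and the weights. Indeed, the $L^{2s}$ norm of a polynomial of degree at most three in a log-concave vector is at most $C(s)$ times its $L^2$ norm (Carbery and Wright, 2001). This covers any combination of Gaussian, Laplace, logistic, uniform and centered exponential errors.

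The nodewise algorithm of Schultheiss and Bühlmann (2023) applies the Bonferroni–Holm procedure at level $\alpha$ to all $p_k^j$. It then takes the transitive closure, discarding rejections if cycles occur. Call the output $\widehat{\mathrm{AN}}(j)$. Its goodness of fit p-value $\hat\alpha$ is the smallest level at which the rejections contain a directed cycle, or one if there is no such level.

**Corollary 1.** Let the conditions of Theorem 4 hold for every $j$. For fixed $\alpha\in(0,1)$, uniformly over these models,
$$
\mathrm{pr}\big\{\widehat{\mathrm{AN}}(j)\not\subseteq\mathrm{AN}(j)\text{ for some }j\big\}\le\alpha+o(1),\qquad \mathrm{pr}(\hat\alpha\le\alpha)\le\alpha+o(1).
$$

At the small levels used in multiple testing, the transition at $p=n$ is narrow. Take $f(t)=t^3$ and a fixed $P_0$ with log-concave errors and $\beta_k^{f,j}\ne0$, and consider a level between $n^{-3}$ and $n^{-1}$. If $n-p-1\ge n^\gamma$ for some $\gamma>0$, ancestor regression has the right size by Theorem 4, and its power against $P_d$ tends to one by Theorem 2. If $p>n+p_0$, the power of every valid test tends to zero by Theorem 3.

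## A Proofs

### A.1 Additional notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_s=(E|Y|^s)^{1/s}$. Fix $s\ge2$ and assume (A2) and $E|\Psi_l/\sigma_l|^{2s}\le K$. Only Theorem 4 uses $s>2$. In the lemmas, the constants $c,C>0$ and all rates of convergence depend only on $s$, $K$ and $\omega$.

We treat the regressions with intercept ($\iota=1$) and without intercept ($\iota=0$) together, and put $\nu=n-\iota-p$. Let $\psi_l\in\mathbb R^n$ be the sample of $\Psi_l/\sigma_l$, whose third and fourth moments are $\mu_{3,l}$ and $\mu_{4,l}$. For $\iota=1$, let $\varepsilon\in\mathbb R^n$ be the sample of $\bar{\mathcal E}_j$. For $\iota=0$, use $\mathcal E_j+Ef(X_j)$ in place of $\mathcal E_j$ in the definitions of $\varepsilon$ and $\xi_k^j$. In both cases, the $\varepsilon_i^2$ are uniformly integrable over our class of models.

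Relabel the variables so that the errors entering $X_j$ have indices $1,\dots,q$, where $q=q_j$. Let $\mathcal F_l=\sigma(\psi_1,\dots,\psi_l)$ and $E_l=E(\cdot\mid\mathcal F_l)$. Since $E\{\Psi_lf(X_j)\}=0$ for $l>q$, the vector $\varepsilon$ is $\mathcal F_q$-measurable.

Let $D_l=(\mathbf 1,\psi_1,\dots,\psi_l)$, without $\mathbf 1$ if $\iota=0$. Let $M_l$ project onto the orthogonal complement of its columns. Define
$$
m_l=n-\iota-l,\qquad r_l=M_l\varepsilon,\qquad u_l=r_l/\|r_l\|,\qquad \rho_l=\|r_l\|^2/m_l,
$$
with $u_l=0$ if $r_l=0$.

Let $a\in\mathbb R^p$ be a deterministic unit vector. If $D_l$ has full column rank, let $z_l$ be the vector in its span with $\psi_t^\top z_l=a_t$ for $t\le l$, and with $\mathbf 1^\top z_l=0$ if $\iota=1$. Put $S_l=z_l^\top\varepsilon$.

The standardized errors equal $\Lambda X$, where $\Lambda=\mathrm{diag}(\sigma_l^{-1})(I-\theta)$ and $\Lambda^\top\Lambda=\Sigma^{-1}$. For $a=\Lambda e_k/\|\Lambda e_k\|$, a change of basis in the regression gives
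$$
\hat\beta_k^{f,j}-\beta_k^{f,j}=\xi_k^jS_p,\qquad \widehat{\mathrm{var}}(\hat\beta_k^{f,j})=(\xi_k^j)^2\|z_p\|^2\rho_p . \tag{3}
$$
This $a$ is supported on $k$ and its children. For a non-ancestor $k\neq j$, we therefore have $a_1=\dots=a_q=0$, and the test statistic is
$$
T=S_p/(\|z_p\|\sqrt{\rho_p}). \tag{4}
$$

When $l$ is clear, $w_i$ denotes the $i$th row of $D_l$. The vector $y_i=(w_i,\varepsilon_i)$ has the identity as its second moment matrix, and the squares of its unit linear combinations are uniformly integrable. Hence
$$
\mathrm{pr}(v^\top y_i\neq0)\ge E\min(|v^\top y_i|,1)\ge c_0>0\qquad\text{for all unit vectors }v. \tag{5}
$$

### A.2 Previous work

We use the following published results.

**(F1)** For martingale differences $d_i$ and $s\ge2$,
$$
\Big\|\max_t\Big|\sum_{i\le t}d_i\Big|\Big\|_s^2\le C\Big\|\sum_i d_i^2\Big\|_{s/2}\le C\sum_i\|d_i\|_s^2
$$
(Hall and Heyde, 1980, Chapter 2). Consequently, for deterministic $v$ and $H$,
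$$
\|v^\top\psi_l\|_{2s}\le C\|v\|,\qquad\|\psi_l^\top H\psi_l-\mathrm{tr}\,H\|_s\le C\|H\|_F .
$$
The same two bounds hold for $w_i$.

**(F2)** A convex 1-Lipschitz function of independent variables in $[-L,L]$ deviates from its median by more than $t$ with probability at most $4\exp\{-t^2/(16L^2)\}$ (Talagrand, 1996).

**(F3)** Let $y_1,\dots,y_N$ be i.i.d., let $\varsigma_i$ be independent random signs, and let $\phi(t)=\min(|t|,1)$. For a set $\mathcal V$ of vectors, with probability at least $1-e^{-2t^2/N}$,
$$
\sup_{v\in\mathcal V}\Big|\sum_i\{\phi(v^\top y_i)-E\phi(v^\top y_i)\}\Big|\le4E\sup_{v\in\mathcal V}\Big|\sum_i\varsigma_iv^\top y_i\Big|+t .
$$
This combines symmetrization, contraction and bounded differences (Boucheron et al., 2013).

**(F4)** If $L$ independent variables have no atom of mass above $1-c$, their sum has no atom of mass above $C(cL)^{-1/2}$. This is the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2).

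**(F5)** A centered square integrable martingale with differences $d_i$ can be realized as $\mathbb B(t_1+\dots+t_i)$, with a Brownian motion $\mathbb B$ and $t_i\ge0$. The variables $t_i-d_i^2$ are martingale differences, and $E(t_i^s)\le CE|d_i|^{2s}$ (Hall and Heyde, 1980, Theorem A.1).

Several ideas are also borrowed. Exposing one column at a time is Girko's method of perpendiculars; see Nguyen and Vu (2014). Lemma 3 uses the small-ball method of Koltchinskii and Mendelson (2015). For bounded $\nu$, we follow Tao and Vu (2010) in projecting the last columns on a subspace whose unit vectors have no large coordinate. The proof of Theorem 3 hides a variable in a small perturbation, in the spirit of Shah and Peters (2020). It relies on the difficulty of detecting a rank-one change in a covariance matrix; see Onatski et al. (2013). Bradic et al. (2022) give related lower bounds for dense regression.

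### A.3 Geometry of the design

**Lemma 1.** If $M$ is a deterministic orthogonal projection of rank $m$, then $\mathrm{pr}(\|M\psi_l\|^2<m/16)\le Ce^{-cm}$.

*Proof.* Choose $L=L(K)$ such that an entry of $\psi_l$ lies in $[-L,L]$ with probability at least $1/2$, and has conditional variance at least $1/2$ given this event. Let $J$ index the entries in $[-L,L]$. Since $\sum_iM_{ii}^2\le m$, Hoeffding's inequality gives $\sum_{i\in J}M_{ii}\ge m/4$ except with probability $e^{-m/8}$.

Condition on such a $J$ and on the entries outside it. Then $\|M\psi_l\|$ has second moment at least $m/8$. By (F2), its median is at least $(m/8)^{1/2}-C$. A second use of (F2) gives the claim. ∎

**Lemma 2.** Let $p\le n-\iota$. Except with probability $C\exp(-cn^{1/6})$,
$$
\max_i(M_l)_{ii}\le m_l/n+3n^{-1/3}\qquad\text{for all }l\le p. \tag{6}
$$
Moreover, $D_p$ has full column rank with probability tending to one.

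*Proof.* Fix $i$ and let $H_l=(M_l)_{ii}\,1(\mathrm{rank}\,M_l=m_l)$. On $\{H_l>0\}$, put
$$
m=m_l,\qquad Q=\|M_l\psi_{l+1}\|^2,\qquad \eta=\psi_{l+1}^\top M_le_i/\|M_le_i\|,\qquad Y=\eta^2/\max(Q,m).
$$
If $Q>0$, then $H_{l+1}=H_l(1-\eta^2/Q)$. Otherwise $H_{l+1}=0$. In both cases $H_{l+1}\le H_le^{-Y}$.

We have $\eta^2(1-|Q/m-1|)\le mY\le\eta^2$. By (F1), $E_lY\ge1/m-Cm^{-3/2}$ and $E_lY^2\le Cm^{-2}$. So for $t>0$,
$$
E_le^{-tY}\le\exp(-t/m+Ctm^{-3/2}+Ct^2m^{-2}).
$$
Iterating over the steps before $l$, with $t=\sqrt{m_l}$, gives $E(H_l^t)\le C(m_l/n)^t$. For $m_l\ge n^{2/3}$, Markov's inequality yields
$$
\mathrm{pr}(H_l>m_l/n+n^{-1/3})\le C(1+n^{2/3}/m_l)^{-\sqrt{m_l}}\le C\exp(-n^{1/6}/2).
$$
For these $l$, Lemma 1 shows that $\mathrm{rank}\,M_l=m_l$ except with probability $C\exp(-cn^{2/3})$. Take a union bound over $i$ and $l$. The remaining $l$ are covered because $(M_l)_{ii}$ decreases in $l$.

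For the last claim, suppose that $D_l$ has full rank and that (6) holds at $l<p$. A unit vector $v$ in the range of $M_l$ has $v_i^2\le(M_l)_{ii}$. The Berry–Esseen theorem for $v^\top\psi_{l+1}$ and Lemma 1 give
$$
\mathrm{pr}(M_l\psi_{l+1}=0\mid\mathcal F_l)\le C\min\{e^{-cm_l},(m_l/n+3n^{-1/3})^{1/2}\}.
$$
The sum of these bounds over $m_l\ge1$ tends to zero. ∎

**Lemma 3.** Let $m=n-l\ge1$. Except with probability $Cne^{-cm}$, we have $\|(D_l,\varepsilon)v\|^2\ge cm^2/n$ for all unit vectors $v$.

*Proof.* We may assume that $m$ is large. Let $Y_2$ consist of the last $N=\lfloor m/2\rfloor$ rows of $(D_l,\varepsilon)$, and $Y_1$ of the others. Let $G$ be the Gram matrix of the columns $\psi_1,\dots,\psi_l$ in $Y_1$. Each diagonal entry of $G^{-1}$ is the inverse squared distance of one column from the span of the others. By Lemma 1, $\mathrm{tr}\,G^{-1}\le32n/m$ except with probability $Cne^{-cm}$. Condition on such a $Y_1$.

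Put $\lambda=c_1m^2/n$ and $H=Y_1^\top Y_1+\lambda I$. At most two columns of $Y_1$ are missing from $G$, so eigenvalue interlacing gives $\lambda\,\mathrm{tr}\,H^{-1}\le2+32c_1m$.

It suffices to consider $\mathcal V=\{v:\|v\|=1,\ \|Y_1v\|^2\le\lambda\}$. On this set $v^\top Hv\le2\lambda$. Summing over the rows of $Y_2$, we get
$$
E\sup_{v\in\mathcal V}\Big|\sum_i\varsigma_iv^\top y_i\Big|\le(2\lambda N\,\mathrm{tr}\,H^{-1})^{1/2}\le\{m(2+32c_1m)\}^{1/2}.
$$
For small $c_1$, (5) and (F3) show that $\sum_i|v^\top y_i|\ge c_0N/2$ on all of $\mathcal V$, except with probability $e^{-cm}$. Then $\|Y_2v\|^2\ge c_0^2N/4\ge\lambda$, after decreasing $c_1$ if necessary. ∎

The next lemma shows that no single observation dominates the residual. For $\nu\ge1$, define
$$
\delta_l=\|u_l\|_\infty+\{\max_i(M_l)_{ii}-m_l/n\}^{1/2}\le2,\qquad \delta=\max_{q\le l\le p}\|\delta_l\|_s .
$$

**Lemma 4.** For $s=2$, we have $\delta\to0$. For any $s\ge2$, if $E|\varepsilon_1|^{2s}\le K$, then $\delta\le Cn^{-1/12}$.

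*Proof.* By Lemma 2, the second term of $\delta_l$ has $L^s$ norm at most $Cn^{-1/6}$. Let $\lambda\in[n^{-1/6},1]$. If $m_l\le\lambda n$, then $u_{l,i}^2\le(M_l)_{ii}\le4\lambda$ on the event (6).

If $m_l>\lambda n$, let $\hat b_{-i}$ be the coefficient from regressing $\varepsilon$ on $D_l$ without row $i$. Apply Lemma 3 to each of these $n$ reduced samples. Except with probability $Cn^2e^{-c\lambda n}$, for all $i$,
$$
|r_{l,i}|=(M_l)_{ii}\,|\varepsilon_i-w_i^\top\hat b_{-i}|,\qquad \|r_l\|^2\ge\sum_{t\ne i}(\varepsilon_t-w_t^\top\hat b_{-i})^2\ge c\lambda^2n(1+\|\hat b_{-i}\|^2).
$$
Hence $|u_{l,i}|\le C\lambda^{-1}n^{-1/2}(|\varepsilon_i|+|w_i^\top v_i|)$, where $\|v_i\|\le1$ and $v_i$ is independent of row $i$. By (F1), $\|\max_i|w_i^\top v_i|\|_{2s}\le Cn^{1/4}$. Therefore
$$
\delta\le C\lambda^{1/2}+C\lambda^{-1}n^{-1/2}\big(n^{1/4}+\|\max_i|\varepsilon_i|\|_s\big).
$$
For $s=2$, uniform integrability makes the last norm $o(\sqrt n)$, and we let $\lambda\to0$ slowly. Under the additional moment bound, that norm is at most $Cn^{1/4}$, and we take $\lambda=n^{-1/6}$. ∎

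**Lemma 5.** Uniformly in $\nu\ge1$, $\mathrm{pr}(r_p=0)\to0$.

*Proof.* Fix $\lambda\in(0,1)$. Call a vector $b$ heavy if the event $\mathcal A_b=\{\varepsilon_1=w_1^\top b\}$ has probability at least $\lambda$. By (A1), the atoms of the errors have mass at most $1-c$. So by (F4) there is an $L=L(\lambda)$ such that $\mathrm{pr}(\mathcal A_b\cap\mathcal A_{b'})\le\lambda^2/4$ whenever $b$ and $b'$ differ in more than $L$ coordinates.

There cannot be $N=\lceil2/\lambda\rceil$ heavy vectors that differ pairwise in this way, since the union of their events would have probability at least $N\lambda-N^2\lambda^2/8>1$. Thus every heavy vector differs in at most $L$ coordinates from one of fewer than $N$ fixed vectors.

Take one of these fixed vectors, $b_0$, and a set $J$ of at most $L$ coordinates. By (5), the vector $(\varepsilon_i-w_i^\top b_0,w_{i,J})$ avoids any given proper subspace with probability at least $c_0$. So these $n$ vectors span $\mathbb R^{|J|+1}$ except with probability $(L+1)(1-c_0)^{\lfloor n/(L+1)\rfloor}$. A union bound over $b_0$ and $J$ shows that, with probability tending to one, no heavy $b$ satisfies $\varepsilon=D_pb$.

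By Lemma 2, the first $n-1$ rows of $D_p$ have full column rank with probability tending to one. They then admit at most one solution $b$. If it is not heavy, the last row satisfies its equation with conditional probability below $\lambda$. Hence $\mathrm{pr}(r_p=0)\le\lambda+o(1)$. ∎

### A.4 The martingale approximation

Put $\kappa=\delta+\nu^{-1/4}$, $\pi=\mathrm{pr}(r_q=0)$ and $\bar\rho_l=\rho_l/\rho_q$.

**Lemma 6.** Let $\nu\ge1$ and let $a$ be any unit vector. There is a random variable $W$ with $\|W\|_s\le C$ such that, except with probability $\pi+C\kappa^{s/4}$, the matrix $D_p$ has full rank, $r_p\ne0$, and
$$
\big|\nu\|z_p\|^2-1\big|+\max_{q\le l\le p}|\bar\rho_l-1|+\big|(\nu/\rho_q)^{1/2}(S_p-S_q)-W-B\big|\le C\kappa^{1/2}.
$$
Here
$$
B=-\frac1n\sum_{l=q}^{p-1}\Big(\frac{\nu\bar\rho_l}{m_l}\Big)^{1/2}a_{l+1}\,\mu_{3,l+1}\,\mathbf 1^\top u_l . \tag{7}
$$
If $a_1=\dots=a_q=0$, then $W$ can be coupled with $Z\sim\mathcal N(0,1)$ such that $\mathrm{pr}(|W-Z|>\kappa^{1/10})\le\pi+C\kappa^{s/8}$.

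*Proof.* We may assume that $\kappa$ is small. In the step from $l$ to $l+1$, write $m=m_l$, $\psi=\psi_{l+1}$ and
$$
\zeta_l=a_{l+1}-\psi^\top z_l,\qquad\eta_l=\psi^\top u_l,\qquad Q_l=\psi^\top M_l\psi .
$$
If $D_{l+1}$ has full rank, then $z_{l+1}=z_l+\zeta_lM_l\psi/Q_l$. Consequently,
$$
\|z_{l+1}\|^2=\|z_l\|^2+\frac{\zeta_l^2}{Q_l},\qquad \|r_{l+1}\|^2=\|r_l\|^2\Big(1-\frac{\eta_l^2}{Q_l}\Big),\qquad S_{l+1}=S_l+\|r_l\|\frac{\zeta_l\eta_l}{Q_l}. \tag{8}
$$

Let $I_l$ be the indicator of the $\mathcal F_l$-measurable event on which

- $Q_t\ge m_t/16$ for all $t<l$,
- $m_t\|z_t\|^2\le2$ for all $t\le l$, and
- if $l\ge q$, then $r_q\ne0$ and $\bar\rho_t\in[1/2,2]$ for $q\le t\le l$.

All bounds for a single step are conditional on $\mathcal F_l$ and hold on $\{I_l=1\}$. Terms with a factor $I_l=0$ are read as zero.

Put $A_l=\sum_{t\le l}a_t^2$, $v_l=a_{l+1}^2+\|z_l\|^2$ and $b_l^2=a_{l+1}^2+1/m_l$. Then $v_l\le2b_l^2$. For $l<p$, the $m_l$ are distinct integers above $\nu$, so
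$$
\sum_{l<p}\frac{b_l^2}{m_l}\le\frac2\nu,\qquad\sum_{l<p}\frac{b_l^2}{\sqrt{m_l}}\le\frac3{\sqrt\nu},\qquad\sum_{l<p}\frac{b_l}{m_l}\le\frac3{\sqrt\nu}. \tag{9}
$$
Finally, let $\Delta=Q_l/m-1$ and $h=(m/Q_l-1)\,1(Q_l\ge m/16)$. Direct calculation and (F1) give
$$
|h|\le15,\qquad|h+\Delta|\le16\min(|\Delta|,\Delta^2),\qquad\|\Delta\|_s+\|h\|_s\le Cm^{-1/2},\qquad\|h\|_{2s}\le Cm^{-1/4}. \tag{10}
$$

*Step 1: the denominator.* If $I_l=1$ and $Q_l\ge m/16$, then (8) gives
$$
m_{l+1}\|z_{l+1}\|^2-m_l\|z_l\|^2-a_{l+1}^2=(\zeta_l^2-v_l)+\zeta_l^2\{(1-1/m)(1+h)-1\},
$$
and, for $l\ge q$,
$$
\bar\rho_{l+1}-\bar\rho_l=\frac{\bar\rho_l(1-\eta_l^2)}{m-1}-\frac{\bar\rho_l\eta_l^2h}{m-1}.
$$
On each right-hand side, the first term is centered and has $L^s$ norm at most $Cb_l/\sqrt m$. The second has $L^{s/2}$ norm at most $Cb_l^2/\sqrt m$.

Multiply the right-hand sides by $I_l$, and let $R$ be the largest absolute partial sum of either series. By (F1) and (9), $\|R\|_{s/2}\le C\nu^{-1/2}$. Together with Lemma 1, this shows that
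$$
\Omega=\{r_q\ne0,\ R\le\kappa^{1/2},\ Q_l\ge m_l/16\text{ for all }l<p\}
$$
has probability at least $1-\pi-C\kappa^{s/4}$. Induction from $z_0=0$ and $\bar\rho_q=1$ shows that on $\Omega$ all $I_l$ equal one, and
$$
\big|m_l\|z_l\|^2-A_l\big|\le\kappa^{1/2}\quad(l\le p),\qquad|\bar\rho_l-1|\le\kappa^{1/2}\quad(q\le l\le p). \tag{11}
$$

*Step 2: the drift of the numerator.* From now on $q\le l<p$. Put $g_l=I_l(\nu\bar\rho_l/m_l)^{1/2}\le(2\nu/m_l)^{1/2}$. On $\Omega$,
$$
(\nu/\rho_q)^{1/2}(S_{l+1}-S_l)=g_l\zeta_l\eta_l(1+h).
$$
Within one step, write $z_i,u_i,\psi_i,M_{ii}$ for the entries of $z_l,u_l,\psi,M_l$. Since $z_l^\top u_l=0$, we have $\zeta_l\eta_l=\sum_iY_{l,i}+Y_l'$, where
$$
Y_{l,i}=\psi_i\Big\{a_{l+1}u_i-\sum_{t<i}(z_iu_t+u_iz_t)\psi_t\Big\},\qquad Y_l'=-\sum_iz_iu_i(\psi_i^2-1).
$$
By (F1),
$$
\|Y_{l,i}-a_{l+1}u_i\psi_i\|_{2s}\le C(|z_i|+|u_i|\,\|z_l\|),\qquad\|Y_{l,i}\|_{2s}\le C(b_l|u_i|+|z_i|). \tag{12}
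$$
It also gives $\|\sum_iY_{l,i}\|_{2s}\le Cb_l$ and $\|Y_l'\|_s\le Cb_l\delta_l$.

Define $W=\sum_l\sum_ig_lY_{l,i}$. In lexicographic order, its summands are martingale differences. What remains of step $l$ is $g_lN_l$, where $N_l=Y_l'+\zeta_l\eta_lh$. By (10),
$$
\|N_l\|_s\le Cb_l(\delta_l+m^{-1/4}). \tag{13}
$$

To compute the mean of $N_l$, we replace $h$ by $-\Delta$. By (10) and Hölder's inequality, the error is at most
$$
C\|Y_l'\|_2\|\Delta\|_2+C\Big\|\sum_iY_{l,i}\Big\|_4\|\Delta\|_2^{3/2}\le Cb_lm^{-1/2}(\delta_l+m^{-1/4}).
$$
Expanding the product and using $M_lz_l=0$, we find
$$
mE_l(\zeta_l\eta_l\Delta)=a_{l+1}\mu_{3,l+1}\sum_iu_iM_{ii}-(\mu_{4,l+1}-3)\sum_iz_iu_iM_{ii}.
$$
The last sum is at most $\|z_l\|\le Cb_l$ in absolute value. In the first sum, we replace $M_{ii}$ by $m/n$. This costs at most $\sqrt m\,\delta_l$, because $\sum_iM_{ii}=m$ implies
$$
\sum_i(M_{ii}-m/n)^2=\sum_iM_{ii}(M_{ii}-m/n)\le m\delta_l^2 .
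$$
Altogether,
$$
\big|E_lN_l+a_{l+1}\mu_{3,l+1}\mathbf 1^\top u_l/n\big|\le Cb_lm^{-1/2}(\delta_l+m^{-1/4}). \tag{14}
$$
Apply (F1) and (13) to $g_l(N_l-E_lN_l)$, and the triangle inequality to (14). With (9), we obtain
$$
\Big\|\sum_lg_l\big(N_l+a_{l+1}\mu_{3,l+1}\mathbf 1^\top u_l/n\big)\Big\|_s\le C\kappa\Big\{\Big(\nu\sum_l\frac{b_l^2}{m_l}\Big)^{1/2}+\sqrt\nu\sum_l\frac{b_l}{m_l}\Big\}\le C\kappa .
$$
Markov's inequality and (11) give the approximation in the lemma. Also, $\|W\|_s^2\le C\nu\sum_lb_l^2/m_l\le C$.

*Step 3: the quadratic variation.* Let $U_l=\sum_iY_{l,i}^2$ and $V=\sum_lg_l^2U_l$. We have $E_lU_l=v_l-2\sum_iz_i^2u_i^2$, which is within $Cb_l^2\delta_l$ of $v_l$.

By (12) and the Cauchy–Schwarz inequality, $U_l$ differs from $a_{l+1}^2\sum_iu_i^2\psi_i^2$ by at most $Cb_l/\sqrt m$ in $L^s$. Hence
$$
\|U_l-E_lU_l\|_s\le C(b_l^2\delta_l+b_l/\sqrt m).
$$
Now (F1) and (9) give $\|V-\sum_lg_l^2v_l\|_s\le C\kappa$. Since $\sum_lg_l^2v_l\le8$, it follows that $\|V\|_s\le C$.

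Suppose that $A_q=0$. Then
$$
\nu\sum_{l=q}^{p-1}\frac{a_{l+1}^2+A_l/m_l}{m_{l+1}}=\nu\sum_{l=q}^{p-1}\Big(\frac{A_{l+1}}{m_{l+1}}-\frac{A_l}{m_l}\Big)=1 .
$$
By (11), $|\sum_lg_l^2v_l-1|\le C\kappa^{1/2}$ on $\Omega$. Thus
$$
\mathrm{pr}(|V-1|>C\kappa^{1/2})\le\pi+C\kappa^{s/4}. \tag{15}
$$

*Step 4: the coupling.* Denote the summands of $W$ by $d_i$. By (12) and (9),
$$
\sum_iE|d_i|^{2s}\le C\sum_l(\nu/m_l)^s\{b_l^{2s}E(\delta_l^{2s-2})+m_l^{-s}\}\le C(\delta^s+\nu^{1-s})\le C\kappa^s .
$$
Use (F5) to write $W=\mathbb B(\Theta)$, where $\Theta=\sum_it_i$. Then $\|\max_i(t_i+d_i^2)\|_s\le C\kappa$. By (F1) and the Cauchy–Schwarz inequality,
$$
\|\Theta-V\|_s^2\le C\|\max_i(t_i+d_i^2)\|_s\,\|\Theta+V\|_s\le C\kappa(\|\Theta-V\|_s+1).
$$
So $\|\Theta-V\|_s\le C\kappa^{1/2}$. With (15), we get $|\Theta-1|\le C\kappa^{1/4}$ except with probability $\pi+C\kappa^{s/8}$.

The supremum of $|\mathbb B(t)-\mathbb B(1)|$ over $|t-1|\le C\kappa^{1/4}$ exceeds $\kappa^{1/10}$ with probability at most $C\exp(-c\kappa^{-1/20})$. Take $Z=\mathbb B(1)$. ∎

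With an intercept, $\mathbf 1^\top u_l=0$ and hence $B=0$. Suppose also that $A_q=0$. Since $\mathrm{pr}(|W|>\kappa^{-1/4})\le C\kappa^{s/4}$, the statistic (4) satisfies $|T-W|\le C\kappa^{1/4}$ except with probability $\pi+C\kappa^{s/4}$. Therefore, for all $t$,
$$
\bar\Phi(t+C\kappa^{1/10})-2\pi-C\kappa^{s/8}\le\mathrm{pr}(\pm T\ge t)\le\bar\Phi(t-C\kappa^{1/10})+2\pi+C\kappa^{s/8}. \tag{16}
$$

### A.5 Proof of Theorem 1

Take $\iota=1$ and $s=2$. By passing to subsequences, it suffices to treat sequences of models with $\nu\to\infty$ or with $\nu$ constant. Since the limits are continuous, it suffices to prove weak convergence. Lemmas 4 and 5 give $\delta\to0$ and $\pi\to0$, so (16) settles the case $\nu\to\infty$.

Let $\nu$ be constant. Fix an integer $b$, and put $l=\max(q,p-b)$ and $d=p-l\in\{1,\dots,b\}$. Then $m_l=\nu+d$. We let first $n\to\infty$ and then $b\to\infty$. By Lemmas 2 and 5, we may disregard the event that (6) fails, $D_p$ is rank deficient, or $r_p=0$.

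Let the columns of $O$ be an $\mathcal F_l$-measurable orthonormal basis of the range of $M_l$, with first column $u_l$. Define
$$
\Gamma=O^\top(\psi_{l+1},\dots,\psi_p),\qquad\tilde a=(a_t-\psi_t^\top z_l)_{t>l},\qquad v=\Gamma(\Gamma^\top\Gamma)^{-1}\tilde a .
$$
Let $H$ be the distance of $e_1$ from the span of $\Gamma$. Then $z_p=z_l+Ov$, $S_p=S_l+\|r_l\|v_1$ and $\|r_p\|=\|r_l\|H$.

Let $T_*=S_l/(\|z_l\|\sqrt{\rho_l})$, with $T_*=0$ if $z_l=0$. We obtain
$$
T=\frac{T^\circ+\sqrt\nu\,T_*\varrho/(\sqrt{m_l}H)}{(1+\varrho^2)^{1/2}},\qquad T^\circ=\frac{\sqrt\nu\,v_1}{\|v\|H},\qquad\varrho=\frac{\|z_l\|}{\|v\|}. \tag{17}
$$
If $z_l\ne0$, then $d=b$. In that case, (16) applies to $T_*$, with $l$ in place of $p$ and the normalized vector $(a_1,\dots,a_l)$. The corresponding $\kappa$ is at most $b^{-1/4}+o(1)$. So $T_*$ is tight in the iterated limit.

Put $N^2=E_l\|\tilde a\|^2=\sum_{t>l}a_t^2+d\|z_l\|^2>0$. Then
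$$
\|z_l\|/N\le b^{-1/2},\qquad\mathrm{var}(\|\tilde a\|^2\mid\mathcal F_l)\le CN^2\|z_l\|^2\le CN^4/b. \tag{18}
$$
Pass to a subsequence along which, for every $b$, the number $d$ is eventually constant and $(\Gamma,\tilde a/N)$ has a weak limit $(\Gamma^\infty,a^\infty)$. We claim that $\Gamma^\infty$ is standard Gaussian and independent of $a^\infty$.

To see this, fix a vector $\lambda$ and a scalar $\lambda'$, and put $o=O\lambda$ and $z'=\lambda'z_l/N$. These vectors are orthogonal and bounded, and $\|o\|_\infty=O(n^{-1/6})$ by (6). The set $J=\{i:|z_i'|>n^{-1/12}\}$ has $O(n^{1/6})$ elements. Hence $\|o_J\|\to0$ and $o_{J^c}^\top z'_{J^c}=-o_J^\top z_J'\to0$. Dropping $o_J$ and applying Lyapunov's theorem on $J^c$ gives, for $t>l$,
$$
E_l\exp\{\mathrm i\psi_t^\top(o+z')\}-e^{-\|\lambda\|^2/2}E_l\exp(\mathrm i\psi_t^\top z')\to0 .
$$
The $d$ columns are conditionally independent, so the claim follows.

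Now consider a standard Gaussian $\Gamma$ and a fixed $\tilde a\ne0$. By rotation invariance, the law of $T^\circ$ is unchanged if $e_1$ is replaced by an independent standard Gaussian vector. So $T^\circ$ has the law of a $t$-statistic in a Gaussian linear model, which is $F_\nu$. Moreover, $\|\tilde a\|^2/\|v\|^2\sim\chi^2_{\nu+1}$ and $H^2\sim\mathrm{Beta}(\nu/2,d/2)$. In particular, $1/(m_lH^2)$ is tight uniformly in $d$.

By (18), $\mathrm{pr}(\|a^\infty\|<1/2)\le C/b$. On $\{a^\infty\neq0\}$, the quantities $T^\circ$, $\|v\|/N$ and $H$ are almost surely continuous functions of $(\Gamma,\tilde a/N)$. In the iterated limit, therefore, $T^\circ$ has law $F_\nu$, $\varrho\to0$ in probability, and $1/(\sqrt{m_l}H)$ is tight. The theorem follows from (17). ∎

### A.6 Proof of Theorem 2

The fourth moment bound implies (A2), so $\kappa\to0$ and $\pi\to0$. Also, $\rho_q\le\|\varepsilon\|^2/m_q=O_p(1)$. Lemma 6 gives $\|z_p\|^2\rho_p=O_p(1/\nu)$ and $S_p-S_q=O_p(\nu^{-1/2})$. By (3), it remains to prove $S_q=O_p(n^{-1/2})$. Constants may now depend on $\limsup q/n$.

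Write $D=D_q$ and $\bar a=(0,a_1,\dots,a_q)$. Then $S_q=\bar a^\top\hat b$ with $\hat b=(D^\top D)^{-1}D^\top\varepsilon$. Put $G=(D^\top D+I)^{-1}$ and $\tilde b=GD^\top\varepsilon$. By Lemma 3, $\|\hat b-\tilde b\|=\|G\hat b\|=O_p(1/n)$.

Let $G_-$ and $\tilde b_-$ be computed without the first row. Since $\|G_-\|\le1$, Lemma 3 shows that every moment of $n\|G_-\|$ is bounded. Furthermore, $\|\tilde b_-\|^2\le\|G_-\|\|\varepsilon\|^2$ and
$$
\tilde b-\tilde b_-=\frac{G_-w_1(\varepsilon_1-w_1^\top\tilde b_-)}{1+w_1^\top G_-w_1}.
$$
The Efron–Stein inequality and (F1) give
$$
\mathrm{var}(\bar a^\top\tilde b)\le Cn\,E\{\|G_-\|^2(1+\|\tilde b_-\|^2)\}\le C/n .
$$
The mean is
$$
E(\bar a^\top\tilde b)=nE\Big(\frac{\bar a^\top G_-w_1\varepsilon_1}{1+w_1^\top G_-w_1}\Big).
$$
It vanishes if the denominator is replaced by $1+\mathrm{tr}\,G_-$, because $E(w_1\varepsilon_1)=0$. By (F1) and the Cauchy–Schwarz inequality, this replacement costs at most $CnE(\|G_-\|\|G_-\|_F)\le Cn^{-1/2}$. A similar bound for the leading bias term appears in Remark 2 of Chang et al. (2023). ∎

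### A.7 Proof of Theorem 3

Let $X^0\sim P_0$, and let $G\sim\mathcal N(0,I_d)$ and $N\sim\mathcal N(0,1)$ be independent of it and of each other. For $\lambda>0$ and a unit vector $v$ with $v_d\ne0$, define
$$
U=(I-vv^\top)G+\lambda X_k^0e_d,\qquad X_k=X_k^0+\lambda N,\qquad X_l=X_l^0\quad(l\ne k).
$$

We check that $(X,U)$ belongs to $\mathcal H_d$. The vector $(U_1,\dots,U_{d-1})$ is nondegenerate Gaussian, so it follows a linear structural equation model with Gaussian errors. Next,
$$
U_d=-\sum_{t<d}\frac{v_t}{v_d}U_t+\lambda\sum_{l\in\mathrm{PA}(k)}\theta_{k,l}X_l+\lambda\Psi_k,\qquad X_k^0=\frac{v^\top U}{\lambda v_d}.
$$
Substitute the second identity into the equations of $X_k$ and of the former children of $k$. Put $U_1,\dots,U_{d-1}$ first in the causal order, $U_d$ in the former place of $k$, and $k$ last. The resulting graph is acyclic, and $k$ has no children. The target $X_j$ is the same function of the original errors as before, so $\mathcal E_j$ is unchanged.

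Now draw $v$ uniformly from the sphere, once for the whole sample. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix. The law of $\Gamma(I-vv^\top)$ is invariant under rotations from the right, so it is determined by the law of its $n\times n$ Gram matrix. That law is Wishart with $d-1\ge n$ degrees of freedom. Comparing Wishart densities shows that $\Gamma(I-vv^\top)$ has density
$$
L=H^{-1}/E(H^{-1}),\qquad H=\det(\Gamma\Gamma^\top)^{1/2},
$$
with respect to the law of $\Gamma$.

The samples of $X^0$, $(I-vv^\top)G$ and $N$ thus have a joint Lebesgue density. The sample of $(X,U,N)$ is their image under a linear map that tends to the identity as $\lambda\to0$. So its law converges in total variation. Every level $\alpha$ test $\varphi$ therefore satisfies $E(\varphi L)\le\alpha$ under $P_d$.

By Bartlett's decomposition, $H$ is a product of independent variables $\chi_{d-n+1},\dots,\chi_d$. Using $E(\chi_i^{-1})=1/E\chi_{i-1}$ and $(i/2)^{1/2}\le E\chi_i\le i^{1/2}$, we get
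$$
E(1/L)=E(H)E(H^{-1})=\frac{E\chi_d}{E\chi_{d-n}}\le\Big(\frac{2d}{d-n}\Big)^{1/2}.
$$
The first bound follows from $(E\varphi)^2\le E(\varphi L)E(1/L)$.

For the second bound, the Neyman–Pearson lemma shows that the best test with $E(\varphi L)\le\alpha$ rejects for large $\log H$. Under the law with density $L$, the degrees of freedom in the product are $d-n,\dots,d-1$. The variable $\log\chi_i$ has mean $\frac12\log i+O(1/i)$, variance $1/(2i)+O(i^{-2})$, and fourth central moment $O(i^{-2})$.

Let $c<\infty$ and $\sigma^2=-\frac12\log(1-1/c)$. By Lyapunov's theorem, $\log H$ is asymptotically Gaussian with variance $\sigma^2$ under both laws. The two means differ by $E\log\chi_d-E\log\chi_{d-n}\to\sigma^2$. So the optimal power tends to $\Phi\{\Phi^{-1}(\alpha)+\sigma\}$. If $c=\infty$, then $(E|L-1|)^2\le E(1/L)-1\to0$, and the power is at most $\alpha+o(1)$. ∎

### A.8 Proof of Proposition 1

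Let $U\sim\mathcal N(0,I_{p-2})$ be the other observed variables. Let $\Psi_k$ and $\Psi_k'$ be standard Gaussian, and let $\Psi_j$ be logistic with variance one, all independent. For $g\in\mathbb R^{p-2}$ and $\theta\in(0,1]$, put $X_k\leftarrow g^\top U+\Psi_k$.

Under the alternative, $X_j\leftarrow\theta X_k-\theta g^\top U+\Psi_j$, so that $X_j=\theta\Psi_k+\Psi_j$ and $q_j=2$. Under the null, $X_j$ is isolated, with the log-concave error $\theta\Psi_k'+\Psi_j$.

Since $E(\Psi_j^4)=21/5$, the alternative has
$$
\beta_k^{f,j}=E(\Psi_kX_j^3)-\theta E(\Psi_jX_j^3)=-6\theta/5
$$
and $\xi_k^j\le C$, for every $g$. Thus $\tau_k^j\ge\tau$ if $\theta$ is a suitable constant multiple of $\tau$.

Under both hypotheses, draw $g\sim\mathcal N(0,t^2I)$. Condition on the sample $u$ of $U$. Let $P$ project onto its span, and put $M=I-P$, which has rank $\nu+3$. The remaining data are $(ug+P\psi_k,\ M\psi_k,\ x_j)$. Dropping $P\psi_k$ from the first component changes the law by an amount in total variation that vanishes as $t\to\infty$. That component then carries no information.

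The logistic log-density has a bounded second derivative. By Pinsker's inequality, shifting $\psi_j$ by a vector $w$ therefore changes its law by at most $C\|w\|$ in total variation. Up to $C\theta\sqrt{\nu+3}$, the law of $(M\psi_k,x_j)$ is thus that of $(M\psi_k,\theta P\psi_k+\psi_j)$ under the alternative, and that of $(M\psi_k,\theta P\psi_k'+\psi_j)$ under the null.

These two laws agree, since $M\psi_k$ and $P\psi_k$ are independent. For large $t$, the power averaged over $g$ is hence at most $\alpha+C\theta\sqrt\nu$. The same bound holds for some $g$. ∎

### A.9 Proof of Proposition 2

Take $\iota=0$. In both parts, $\kappa\to0$ and $\pi\to0$. Since $|\mathbf 1^\top u_l|\le\sqrt n$, the term (7) satisfies
$$
|B|\le Cn^{-1/2}\sum_l|a_l\mu_{3,l}|\le C
$$
with probability tending to one. Lemma 6 gives $z_k^j=W+B+o_p(1)$, where $W\to\mathcal N(0,1)$. In part (a), the sum has $o(n)$ nonzero terms, so $B=o_p(1)$ by the Cauchy–Schwarz inequality.

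In part (b), $q=1$ and $E(\varepsilon_1)=\mu\in(-1,1)$. By the law of large numbers, $\rho_1\to1$ and $\|M_1(\varepsilon\pm\mathbf 1)\|^2/m_1\to2\pm2\mu$ in probability. Step 1 of Lemma 6 applies to any $\mathcal F_q$-measurable vector in place of $\varepsilon$. Applying it to $\varepsilon\pm\mathbf 1$ gives, uniformly in $l$,
$$
\frac{\mathbf 1^\top r_l}{m_l}=\frac{\|M_l(\varepsilon+\mathbf 1)\|^2-\|M_l(\varepsilon-\mathbf 1)\|^2}{4m_l}=\mu+o_p(1).
$$
Here $\sum_la_l=(3-p)/\sqrt{p-1}$ and $\sum_l|a_l|=\sqrt{p-1}$. Consequently,
$$
B=-\frac{\mu_3}n\Big(\frac\nu{\rho_1}\Big)^{1/2}\sum_la_{l+1}\frac{\mathbf 1^\top r_l}{m_l}\to\mu\mu_3\sqrt{c(1-c)}
$$
in probability. ∎

### A.10 Proof of Theorem 4

Lemma 4 gives $\kappa\le Cn^{-\gamma/12}$, so $\kappa^{s/8}\le Cn^{-25/8}$. Lemma 3 gives $\pi\le Cn\exp(-cn^\gamma)$. The additive errors in (16) are therefore $o(n^{-3})$.

Uniformly in $0\le t\le3(\log n)^{1/2}$, both $\bar\Phi(t\pm C\kappa^{1/10})/\bar\Phi(t)$ and $\{1-F_\nu(t)\}/\bar\Phi(t)$ tend to one. For large $n$, this interval contains the critical values of all levels $\alpha\ge n^{-3}$. Apply (16) to both tails. ∎

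### A.11 Proof of Corollary 1

We use the reduction of Schultheiss and Bühlmann (2023). Let $r\le n^2$ be the number of true null hypotheses. The Bonferroni–Holm procedure rejects one of them only if one of their p-values is at most $\alpha/r$. By Theorem 4 and a union bound, this has probability at most $\alpha+o(1)$.

Otherwise, all rejections are true ancestral relations. Their transitive closure then consists of true ancestral relations as well, and it contains no cycle. Both claims follow. ∎
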